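\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\kk}{\langle k \rangle}
\newcommand{\lin}{\mathsf{Lin}}
\newcommand{\AND}{\mathsf{and}}
\newcommand{\OR}{\mathsf{or}}
\newcommand{\NOT}{\mathsf{not}}

\begin{document}

\title{Deterministic Decomposable Circuits for\\
Safe $\mathcal{H}^+$-Queries: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The probability of a query on a tuple-independent database is easy to compute
from a deterministic decomposable circuit for its lineage. Monet and Olteanu
showed, by testing over $20$ million queries, that such circuits can be built in
PTIME for the safe queries of the classes $\mathcal{H}^+_k$ with $k \leq 6$.
Monet then proved this for all $k$, by a rewriting process on Boolean functions.
We give a simpler proof, also for all $k$, which needs neither a computer nor a
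rewriting process. We pair the even and the odd satisfying valuations of the
function defining the query in an arbitrary way, and treat each pair on its own
by Gomory's argument for the mutilated chessboard. The circuit is simpler as
well: it is a deterministic disjunction of negated d-DNNFs.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A tuple-independent probabilistic database~\cite{book} models uncertain data by
keeping each tuple, independently of the others, with a given probability.
Evaluating a Boolean query then means computing the probability that it holds.
As usual, the query is fixed and only the database is part of the input. Dalvi
and Suciu~\cite{ds} divided the unions of conjunctive queries (UCQs) into the
\emph{safe} ones, for which this task is in PTIME, and the others, for which it
is \#P-hard. Their algorithm is \emph{extensional}: it works on the query, and
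relies on cancellations in the inclusion--exclusion formula.

The \emph{intensional} approach works instead on the \emph{lineage}, the Boolean
function that tells which subsets of the database satisfy the query. It compiles
the lineage into a circuit whose probability can be computed gate by gate, such
as a deterministic decomposable circuit (d-D), or a d-D in negation normal form
(d-DNNF). Dalvi, Jha, and Suciu~\cite{ds,js} conjectured that some safe UCQs
cannot be compiled efficiently. Their candidate, $q_9$, belongs to a family
$\mathcal{H}^+ = \bigcup_k \mathcal{H}^+_k$ that does yield lower bounds for more
restricted circuits~\cite{blrs,bs}.

For d-Ds, this family turned out not to be an obstacle. Monet and
Olteanu~\cite{mo} introduced \emph{nice} Boolean functions, and used them to
prove that every safe query of $\mathcal{H}^+_k$ with $k \leq 6$ has d-Ds
computable in PTIME. Their proof enumerates the queries and runs a SAT solver on
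each. Monet~\cite{monet} removed the bound on $k$, and his proof is the simplest
one that we know of. He first shows that the Boolean function $\phi$ defining a
safe query has as many satisfying valuations of even size as of odd size. He then
rewrites $\phi$ into the false function, by steps that add or remove two adjacent
valuations. One lemma finds a path in the hypercube whose ends are satisfying and
of opposite parities, and whose interior contains no satisfying valuation. A
second lemma erases the ends of such a path. These lemmas are iterated, and a
further induction turns the sequence of steps into a circuit with nested
negations. Amarilli, Monet, and Suciu~\cite{ams} reuse this method in a more
general setting.

In this paper we show that the rewriting process can be dropped altogether. Pair
the even satisfying valuations of $\phi$ with the odd ones, \emph{in any way}.
Deleting one pair from a Hamiltonian cycle of the hypercube leaves two paths,
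each with an even number of vertices, so the complement of the pair is nice.
Hence $\phi$ is a disjoint union of complements of nice functions, and this
expression is already the circuit. The pairs do not interact, so there is no
path to search for and no intermediate function to maintain. We obtain the
theorem for all $k$, with circuits of the special form
$\lnot C_1 \lor \dots \lor \lnot C_m$, where the $C_j$ are d-DNNFs.

Cutting a Hamiltonian cycle is Gomory's classical way of tiling with dominoes a
chessboard that has lost one black and one white square (see~\cite{honsberger}).
Our contribution is the observation that this argument, applied to each pair
separately, replaces both the experiments of~\cite{mo} and the rewriting
of~\cite{monet}. The three preparatory propositions are known. We credit each
where it is stated and prove all of them, so that the only thing taken from the
literature is the criterion that says which queries are safe.

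\paragraph*{Paper structure.}
Section~\ref{sec:preliminaries} fixes the terminology. Section~\ref{sec:hk}
presents the queries and the two facts that we need about them, and
Section~\ref{sec:nice} recalls nice functions. The new argument and the main
result are in Section~\ref{sec:pairing}.

\section{Preliminaries}
\label{sec:preliminaries}

We identify a valuation with the set of variables that it makes true, and call
it \emph{even} or \emph{odd} according to the size of this set. Two valuations
are \emph{adjacent} if they differ in exactly one variable. Boolean functions are
\emph{mutually exclusive} if no valuation satisfies two of them.

\begin{definition}
Let $Q$ be a Boolean query and $D$ a database, that is, a finite set of tuples.
The \emph{lineage} $\lin(Q,D)$ is the Boolean function whose variables are the
tuples of $D$ and whose satisfying valuations are the $D' \subseteq D$ with
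$D' \models Q$.
\end{definition}

Our circuits consist of variables and of $\AND$-, $\OR$-, and $\NOT$-gates. The
constants $1$ and $0$ are the empty conjunction and the empty disjunction.

\begin{definition}
An $\AND$-gate is \emph{decomposable} if no variable occurs below two of its
inputs. An $\OR$-gate is \emph{deterministic} if its inputs compute mutually
exclusive functions. A \emph{d-D} is a circuit in which all $\AND$-gates are
decomposable and all $\OR$-gates are deterministic. A \emph{d-DNNF} is a d-D in
which only variables are negated.
\end{definition}

Reading the gates of a d-D as products, sums, and $x \mapsto 1-x$ gives its
probability. Following~\cite{mo}, UCQ(d-D) is the class of UCQs $Q$ for which a
d-D for $\lin(Q,D)$ can be computed from $D$ in PTIME, and UCQ(d-DNNF) is defined
likewise. All time and size bounds are for a fixed query.

\section{The $\mathcal{H}$-queries}
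\label{sec:hk}

Fix $k \geq 1$ and let $\kk = \{0,\ldots,k\}$.

\begin{definition}
Consider the conjunctive queries
\begin{align*}
h_{k0} &= \exists x \exists y~ R(x) \land S_1(x,y),\\
h_{ki} &= \exists x \exists y~ S_i(x,y) \land S_{i+1}(x,y)
          \qquad (0 < i < k),\\
h_{kk} &= \exists x \exists y~ S_k(x,y) \land T(y).
\end{align*}
For a database $D'$, let $\nu(D') = \{ i \in \kk \mid D' \models h_{ki} \}$. For
a Boolean function $\phi$ on $\kk$, the query $Q^\phi_k$ holds on $D'$ iff
$\nu(D')$ satisfies $\phi$. These queries form the class $\mathcal{H}_k$. Those
with $\phi$ monotone are UCQs, and form the class $\mathcal{H}^+_k$.
\end{definition}

Since $\lin(Q^\phi_k,D)$ is the function $D' \mapsto \phi(\nu(D'))$, passing from
$\phi$ to $\lin(Q^\phi_k,D)$ preserves negation, disjunction, and mutual
exclusion.

\begin{example}
\label{ex:q9}
The query $q_9$ is $Q_3^{\phi_9}$, for
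$\phi_9 = (0 \lor 3) \land (1 \lor 3) \land (2 \lor 3) \land (0 \lor 1 \lor 2)$.
Write $03$ for $\{0,3\}$, and so on. The even satisfying valuations of $\phi_9$
are $03$, $13$, $23$, $0123$, and the odd ones are $012$, $013$, $023$, $123$.
\end{example}

Call $\phi$ \emph{degenerate} if it does not depend on some variable
$l \in \kk$, meaning that flipping $l$ never changes its value. Such functions
are known to give small ordered binary decision diagrams~\cite{blrs,fo}: without
$h_{kl}$, the relations split into two groups, which can be scanned one after
the other.

\begin{proposition}[\cite{blrs,fo}]
\label{prp:degenerate}
If $\phi$ is degenerate, then a d-DNNF of linear size for $\lin(Q^\phi_k,D)$ can
be computed from $D$ in PTIME.
\end{proposition}

\begin{proof}
Suppose that $\phi$ does not depend on $l$. List the possible tuples over the
constants of $D$ as follows:
\begin{itemize}
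\item first, for each $a$: the tuple $R(a)$, followed, for each $b$, by the run
      $S_1(a,b), \ldots, S_l(a,b)$ (empty if $l=0$);
\item then, for each $b$: the tuple $T(b)$, followed, for each $a$, by the run
      $S_{l+1}(a,b), \ldots, S_k(a,b)$ (empty if $l=k$).
\end{itemize}
Let $t_1,\ldots,t_n$ be the sublist of the tuples that belong to $D$; it has no
repetition. If two of these tuples together witness $h_{ki}$ with $i \neq l$,
then the earlier one is either the predecessor of the later one (when $0<i<k$)
or the last unary tuple before it (when $i \in \{0,k\}$).

We can therefore scan a subset $D' \subseteq D$ in this order, remembering only a
state $(A,p,u)$. Here $A \subseteq \kk \setminus \{l\}$ is the set of those
$i \neq l$ for which a witness of $h_{ki}$ has been seen in $D'$, and the bits
$p$ and $u$ tell whether the last tuple read and the last unary tuple read are in
$D'$. The initial state is $s_0 = (\emptyset,0,0)$. Let $\delta_j(s,1)$ and
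$\delta_j(s,0)$ be the states that follow $s$ when $t_j \in D'$ and when
$t_j \notin D'$; they are computable from $D$ in PTIME. At the end of the scan
$A = \nu(D') \setminus \{l\}$, so that $\phi(A) = \phi(\nu(D'))$.

For each of the $2^{k+2}$ states $s = (A,p,u)$, let $g_{n,s}$ be the constant
$\phi(A)$, and let
\[
g_{j-1,s} = \bigl(t_j \land g_{j,\delta_j(s,1)}\bigr) \lor
            \bigl(\lnot t_j \land g_{j,\delta_j(s,0)}\bigr)
\qquad (1 \leq j \leq n).
\]
Then $g_{0,s_0}$ computes the lineage. The disjunctions are deterministic
because their two sides disagree on $t_j$. The conjunctions are decomposable
because only $t_{j+1},\ldots,t_n$ occur below the gates $g_{j,s}$. \qed
\end{proof}

We now turn to safety, which is expressed in terms of a lattice.

\begin{definition}
Let $\phi$ be monotone and nondegenerate, and view the clauses of its minimized
CNF as nonempty subsets of $\kk$. The \emph{CNF lattice} $L$ of $\phi$ consists
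of all unions of clauses; it contains $\emptyset$ and $\kk$. The \emph{M\"obius
values} $\mu(d)$ for $d \in L$ are given by $\mu(\emptyset) = 1$ and
\begin{equation}
\label{eq:mobius}
\sum_{d \in L,\; d \subseteq c} \mu(d) = 0
\qquad \text{for every nonempty } c \in L.
\end{equation}
\end{definition}

For monotone $\phi$, the criterion of Dalvi and Suciu~\cite{ds} reads:
\emph{$Q^\phi_k$ is safe iff $\phi$ is degenerate or $\mu(\kk) = 0$.} This is the
test for safety used in~\cite{mo,monet}, where $\mu(\kk)$ is written
$\mu(\hat{0},\hat{1})$.

Call $\phi$ \emph{balanced} if it has as many even as odd satisfying valuations.
The link between safety and balance is due to Monet~\cite[Lemma~3.8]{monet}, who
obtains it by comparing leading coefficients of polynomials. One alternating sum
is enough for our purpose.

\begin{proposition}[\cite{monet}]
\label{prp:balanced}
If $\phi$ is monotone and $Q^\phi_k$ is safe, then $\phi$ is balanced.
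\end{proposition}

\begin{proof}
If $\phi$ does not depend on $l$, then flipping $l$ exchanges its even and odd
satisfying valuations. So assume that $\phi$ is nondegenerate and
$\mu(\kk) = 0$. For a valuation $\nu$, let $c \in L$ be the union of the clauses
disjoint from $\nu$. The elements of $L$ disjoint from $\nu$ are exactly those
contained in $c$, and $c = \emptyset$ iff $\nu$ satisfies $\phi$. Hence
\eqref{eq:mobius} gives
$\phi(\nu) = \sum_{d \in L,\, d \cap \nu = \emptyset} \mu(d)$, and
\[
\sum_{\nu \subseteq \kk} (-1)^{|\nu|} \phi(\nu)
= \sum_{d \in L} \mu(d) \sum_{\nu \subseteq \kk \setminus d} (-1)^{|\nu|}
= \mu(\kk) = 0,
\]
because the inner sum is $1$ for $d = \kk$ and $0$ otherwise. \qed
\end{proof}

\section{Nice Boolean Functions}
\label{sec:nice}

The idea of Monet and Olteanu is to assemble functions from degenerate pieces.

\begin{definition}[\cite{mo}]
A Boolean function on $\kk$ is \emph{nice} if it is a disjunction of mutually
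exclusive degenerate functions. It is \emph{co-nice} if its negation is nice.
\end{definition}

Call \emph{domino} a set of two adjacent valuations. The function satisfied by
exactly these two valuations is degenerate, as it does not depend on the variable
in which they differ. So a function is nice whenever its satisfying valuations
can be partitioned into dominoes.

\begin{example}
The dominoes $\{03,013\}$, $\{23,023\}$, $\{13,123\}$, and $\{012,0123\}$ show
that $\phi_9$ is nice. This is the decomposition given in~\cite{mo}.
\end{example}

\begin{proposition}[\cite{mo}]
\label{prp:nice}
If $\phi$ is nice, then a d-DNNF of linear size for $\lin(Q^\phi_k,D)$ can be
computed from $D$ in PTIME.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prp:degenerate} to each degenerate piece, and join the
circuits by an $\OR$-gate. The pieces are mutually exclusive, so this gate is
deterministic. \qed
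\end{proof}

\section{Pairing Valuations}
\label{sec:pairing}

The experiments of~\cite{mo} check that each safe function, taken as a whole, is
nice or co-nice. We ask this only of functions with two satisfying valuations,
and for these Gomory's argument applies.

\begin{lemma}
\label{lem:pair}
A Boolean function on $\kk$ with exactly two satisfying valuations, one even and
one odd, is co-nice.
\end{lemma}

\begin{proof}
Arrange all the valuations of $\kk$ in a cycle in which consecutive valuations
are adjacent. The usual Gray code does this: start from the list
$\emptyset, \{0\}$ and, for $i = 1,\ldots,k$, append a reversed copy of the
current list with $i$ added to each entry. The last entry is $\{k\}$, which is
adjacent to the first.

Parities alternate along the cycle. Deleting one even and one odd valuation thus
leaves two arcs, each with an even number of valuations (possibly zero). Cut each
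arc into consecutive dominoes. These dominoes partition the non-satisfying
valuations. \qed
\end{proof}

\begin{example}
Take $k=3$ and the valuations $012$ and $13$ of Example~\ref{ex:q9}. Read from
$012$, the cycle and its dominoes are
\begin{gather*}
\mathbf{012} \quad [02,\,2] \quad [23,\,023] \quad [0123,\,123]\\
\mathbf{13} \quad [013,\,03] \quad [3,\,\emptyset] \quad [0,\,01] \quad [1,\,12].
\end{gather*}
Several of these dominoes contain other satisfying valuations of $\phi_9$. This
does no harm, since they only serve to describe the complement of the pair.
\end{example}

\begin{theorem}
\label{thm:main}
Let $k \geq 1$ and let $\phi$ be a balanced Boolean function on $\kk$, not
necessarily monotone, with $2m$ satisfying valuations. Given $D$, we can compute
in PTIME d-DNNFs $C_1,\ldots,C_m$ of linear size such that
$\lnot C_1 \lor \dots \lor \lnot C_m$ is a d-D for $\lin(Q^\phi_k,D)$.
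\end{theorem}

\begin{proof}
Split the satisfying valuations of $\phi$ arbitrarily into $m$ pairs, each with
one even and one odd member. Let $\psi_j$ be the function satisfied by exactly
the $j$-th pair. By Lemma~\ref{lem:pair}, $\lnot \psi_j$ is nice, so
Proposition~\ref{prp:nice} gives a d-DNNF $C_j$ for
$\lin(Q_k^{\lnot \psi_j},D)$. Then $\lnot C_j$ is a d-D for
$\lin(Q_k^{\psi_j},D)$. The $\psi_j$ are mutually exclusive and their disjunction
is $\phi$. Hence the disjunction of the $\lnot C_j$ is deterministic and computes
$\lin(Q^\phi_k,D)$. \qed
\end{proof}

Together with Proposition~\ref{prp:balanced}, this gives the result of~\cite{mo}
for $k \leq 6$ and its extension in~\cite{monet}:

\begin{corollary}
For every $k \geq 1$, every safe query of $\mathcal{H}^+_k$ is in UCQ(d-D).
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

The safe $\mathcal{H}^+$-queries have small d-Ds because their defining functions
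are balanced, and every balanced function is a disjoint union of co-nice pairs.
In particular, one layer of negations on top of d-DNNFs is always enough for
these queries. Our argument does not settle the following questions.
\begin{itemize}
\item Is every monotone balanced function itself nice or co-nice? The
      experiments of~\cite{mo} show this for $k \leq 6$. Our proof bypasses that
      statement and does not reprove it.
\item Are all safe $\mathcal{H}^+$-queries in UCQ(d-DNNF)? No general
      transformation can remove our negations efficiently, since negating a
      d-DNNF can cause an exponential blowup~\cite{ablv}.
\item Are all safe UCQs in UCQ(d-D)? The combinatorial conjecture proposed
      in~\cite{ams} as a route to this statement has been refuted by
      Wilhelm~\cite{wilhelm}.
\end{itemize}

\end{document}
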